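\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Beyond Designed Cycles: The Exact Sequence Capacity\\ of Hebbian Asymmetric Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
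\maketitle

\begin{abstract}
An asymmetric Hopfield network can learn a sequence by the Hebbian rule, which links each pattern to its successor. D\"uring, Coolen and Sherrington predicted in 1998 that $n$ neurons then recall up to about $0.269\,n$ random patterns. Their calculation is not rigorous, and it covers a bounded number of updates, whereas one pass through the sequence takes order $n$ updates. We prove the prediction for synchronous dynamics at every positive temperature $T$. Below an explicit load $\alpha_c(T)$, the network started from a corrupted pattern replays the sequence for $\exp(\Omega(n))$ steps, with the predicted accuracy at every step. Above this load it loses the sequence in bounded time. The threshold tends to $0.269\ldots$ as $T\to0$. The result holds for Gaussian noise and, outside finitely many loads, for logistic noise. Recall also survives an adversary who flips a small constant fraction of the neurons at every step.
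\end{abstract}

\section{Introduction}

A memory for sequences should store content chosen by the outside world and replay it from an imperfect cue. In a Hopfield network \cite{hopfield}, replay requires asymmetric weights, since symmetric weights drive the state to rest or to a cycle of length two.

Kumar, Khina, Mallmann-Trenn and Natale \cite{kumar} recently showed that asymmetric networks with synchronous updates can have superpolynomially many long and robust limit cycles. Their cycles are determined by a prescribed architecture, and they name the absence of a local learning rule as a limitation. The classical local rule for sequences is the Hebbian one \cite{amari72,hopfield,sk}: the synapse from $j$ to $i$ is strengthened when the state of $j$ in one pattern agrees with the state of $i$ in the next. This leads to the basic question of the subject.

\begin{center}
\begin{minipage}{0.92\linewidth}\itshape
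How long a sequence of random patterns can a classical asymmetric Hopfield network learn by the Hebbian rule, and for how long can it replay that sequence?
\end{minipage}
\end{center}

Statistical physics gives an answer to the first part: about $0.269$ patterns per neuron at low noise, nearly twice the value for static memories \cite{amari88,dcs}. This answer is obtained by fixing the number of updates and letting $n\to\infty$. It therefore describes the recall of a vanishing fraction of the sequence. Over a whole pass the same weights are used order $n$ times, and the state becomes correlated with all of them. We show that the predicted threshold is nevertheless correct.

\begin{informal}[Theorems~\ref{thm:main} and~\ref{thm:adv}]
Store $\alpha n$ random patterns as cyclic sequences by the Hebbian rule, and update the neurons synchronously at temperature $T>0$. If $\alpha<\alpha_c(T)$, then from a sufficiently accurate cue the network follows the stored sequence for $\exp(\Omega(n))$ steps. If $\alpha>\alpha_c(T)$, it loses the sequence even from a perfect cue. Moreover $\alpha_c(T)\to0.269\ldots$ as $T\to0$.
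\end{informal}

For logistic noise the first statement excludes finitely many values of $\alpha$. Our contributions are as follows.
\begin{itemize}
\item \textbf{Exact Capacity:} We prove the phase diagram of \cite{dcs} at positive temperature, for the original model with $\pm1$ patterns and no auxiliary neurons.
\item \textbf{Mean-Field Theory for Exponential Time:} In the recall phase, a recursion in two scalars gives the overlap at every step up to time $e^{cn}$.
\item \textbf{Robustness:} Recall tolerates arbitrary weight changes of small operator norm, and adaptive flips of a small constant fraction of the neurons at every step.
\end{itemize}

\section{Related Work}

Amari \cite{amari88} obtained a capacity near $0.27$ by an approximate signal-to-noise analysis. The closest work to ours is that of D\"uring, Coolen and Sherrington \cite{dcs}. They derived the stationary equations and the phase diagram by path integrals, and confirmed them in simulations. Kawamura and Okada \cite{ko} treated the transient. The same recursion governs layered feedforward networks \cite{dkm}, where no weight is reused. The recursion and the constant below are due to these authors; our contribution is the proof and the time scale. Recent physics work treats dense associative memories \cite{mishima}, general nonreciprocal couplings \cite{aguilera} and asynchronous architectures \cite{gokmen}.

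Rigorous work has addressed other regimes. Error-free recall after one-shot learning is known at loads of order $n/\log n$, for static patterns \cite{mceliece} and for sequences \cite{murer}; see also \cite{chaudhry}. Newman \cite{newman} obtained a linear lower bound for static patterns from energy barriers, which have no counterpart here. The constructions in \cite{muscinelli,kumar} give much longer cycles, but do not store independently drawn patterns. We know of no earlier proof of the threshold in \cite{dcs}.

Our proof uses the Gaussian conditioning of \cite{bolthausen,bm} and a Lindeberg replacement \cite{chatterjee}. Such methods control iterations for bounded time \cite{bm,blm}, and in some Gaussian models for almost linear time \cite{liwei}. Our forecast map is a Hebbian analogue of the mean-field equations of M\'ezard and Sakellariou \cite{ms}. Celentano \cite{celentano} proved local stability near message-passing iterates in a symmetric model, by a different method.

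\section{Setup: Hebbian Asymmetric Hopfield Networks}

For $x,y\in\R^n$ put $\la x,y\ra=\frac1n\sum_i x_iy_i$, $\|x\|^2=\la x,x\ra$ and $\la x\ra=\frac1n\sum_i x_i$. Scalar functions and products of vectors act coordinatewise. The letter $g$ denotes a standard Gaussian variable or vector.

\begin{definition}[Hebbian network]
Let $\xi^1,\dots,\xi^p$ be independent and uniform in $\{-1,1\}^n$, with $p/n\to\alpha\in(0,\infty)$. Arrange the indices in one or more disjoint cycles, fixed in advance, whose minimum length tends to infinity. Write $\mu+j$ for the $j$th successor of $\mu$ in its cycle. The weight matrix is
\[
W=\frac1n\sum_{\mu}\xi^{\mu+1}(\xi^\mu)^\top .
\]
\end{definition}

The model of \cite{dcs} has a single cycle of length $p$. Deleting the diagonal of $W$ does not affect our results (Section~\ref{sec:adv}).

\begin{definition}[Dynamics]
At temperature $T>0$ the neurons update synchronously \cite{little}:
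\[
x_i(t+1)=\sign\big((Wx(t))_i+T\eta_i(t)\big).
\]
The $\eta_i(t)$ are i.i.d.\ and independent of the patterns. They are either Gaussian or logistic, scaled so that $f(h)=\E\sign(h+T\eta)$ equals $\erf(h/(\sqrt2\,T))$ or $\tanh(h/T)$, respectively.
\end{definition}

\begin{definition}[Cue]
Fix a deterministic $\sigma\in\{-1,1\}^n$ with $\la\sigma\ra\to m_0\in[0,1]$. The \emph{cue} at index $\mu$ is $x(0)=\sigma\xi^\mu$. The \emph{overlap} at time $t$ is $\la\xi^{\mu+t},x(t)\ra$.
\end{definition}

Independent flips with probability $(1-m_0)/2$ are covered by conditioning on $\sigma$. Constants $C,c$ and those implicit in $O(\cdot)$ depend only on $\alpha,f,m_0$, unless another dependence is stated. A subscript $k$ allows dependence on $k$.

\section{Analytical Tools}

We first describe the predicted dynamics, and then the map that links it to the network. Proofs are in Appendices~\ref{app:rec}--\ref{app:stab}.

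\subsection{The Mean-Field Recursion}

Put $f_r(h)=\E f(h+\sqrt r\,g)$. The predicted overlap $m_t$ and crosstalk variance $r_t$ start from $(m_0,\alpha)$ and obey
\begin{equation}\label{eq:rec}
(m_{t+1},r_{t+1})=\Psi(m_t,r_t),\qquad \Psi(m,r)=\big(f_r(m),\ \alpha+r f_r'(m)^2\big).
\end{equation}
For logistic noise, the fixed-point equations are equations (45)--(47) of \cite{dcs}. Define
\[
\alpha_c(T)=\sup\{\alpha>0:\ \Psi\text{ has a fixed point with }m>0\},\qquad \sup\emptyset=0 .
\]
We say that \emph{condition} (S) holds if $(m_t,r_t)$ converges to a point $(m^*,r^*)$ with $m^*>0$, at which the Jacobian of $\Psi$ has spectral radius less than $1$.

\begin{lemma}\label{lem:rec}
If $\alpha>\alpha_c(T)$, then $m_t\to0$. There is a finite set $\mathcal E_T$, empty for Gaussian noise, with the following property. For $\alpha\in(0,\alpha_c(T))\setminus\mathcal E_T$ there is $m_c<1$ such that \textup{(S)} holds, with the same limit, for all $m_0\in(m_c,1]$. Finally,
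\begin{equation}\label{eq:const}
\lim_{T\to0}\alpha_c(T)=\max_{x>0}\Big(\frac{\erf(x)^2}{2x^2}-\frac2\pi e^{-2x^2}\Big)\approx0.269 .
\end{equation}
\end{lemma}

\subsection{The Forecast Map}

A \emph{forecast} is a pair $Y=(y,v)\in\R^n\times[0,\alpha+1]$. Informally, $y$ is the expected state given an earlier state, and $v$ is the variance that the intervening noise has put into each local field. Define
\begin{equation}\label{eq:F}
\cF(y,v)=(y',v'),\qquad y'=f_v(Wy),\qquad v'=\alpha(1-\|y'\|^2)+v\,\la f_v'(Wy)\ra^2 .
\end{equation}
Since $\sqrt v f_v'(h)=\E[g f(h+\sqrt v g)]\le1$, this is again a forecast. We write
\[
\dist(Y,\tilde Y)=\|y-\tilde y\|+|v-\tilde v|,\qquad [Y]_\nu=\la\xi^\nu,y\ra,\qquad Y^\mu_t=\cF^t(\sigma\xi^\mu,0).
\]
The map $\cF$ is Lipschitz when the operator norm of $W$ is bounded.

The first proposition says that one noisy update barely changes a long-range forecast. It holds from every state, however that state depends on the patterns.

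\begin{proposition}[Noise is forgotten]\label{prop:forget}
There are $C$ and $\lambda<1$ such that for every $k$ and $\eps>0$ there is $c>0$ for which the following holds with probability $1-o(1)$ over the patterns. For every $x\in\{-1,1\}^n$, with probability at least $1-e^{-cn}$, its update $x'$ satisfies, for all $0\le j\le k$ and all $\nu$,
\[
\dist\big(\cF^j(x',0),\cF^{j+1}(x,0)\big)\le C\lambda^j,\qquad
\big|[\cF^j(x',0)]_\nu-[\cF^{j+1}(x,0)]_\nu\big|\le\eps .
\]
\end{proposition}

The second says that forecasts made from cues follow \eqref{eq:rec} and attract all nearby forecasts.

\begin{proposition}[Forecasts are stable]\label{prop:stab}
For fixed $t$, $\max_\mu|[Y_t^\mu]_{\mu+t}-m_t|\to0$ in probability. Under \textup{(S)} there are $C,\rho>0$ and $\lambda<1$ such that, for every sufficiently large fixed $k$, the following holds with probability $1-o(1)$, simultaneously for all $\mu$.
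\begin{enumerate}
\item[(a)] $\dist(Y^\mu_{j+k},Y^{\mu+j}_k)\le C\lambda^k$ for $0\le j\le k$.
\item[(b)] Every forecast $Y=(y,v)$ with $y\in[-1,1]^n$ and $\dist(Y,Y_k^\mu)\le\rho$ satisfies $\dist(\cF^kY,Y_k^{\mu+k})\le C\lambda^k$.
\end{enumerate}
\end{proposition}

\section{Exact Capacity of Hebbian Asymmetric Hopfield Networks}

\begin{theorem}\label{thm:main}
Fix $T>0$, and let $\mathcal E_T$ and $m_c$ be as in Lemma~\ref{lem:rec}.
\begin{enumerate}
\item \textup{(\textbf{Recall below capacity})} Let $\alpha<\alpha_c(T)$, $\alpha\notin\mathcal E_T$ and $m_0>m_c$. Then $m_t\to m^*>0$. For every $\eps>0$ there is $c>0$ such that, with probability $1-o(1)$ over the patterns, the trajectory from the cue at every index $\mu$ satisfies
\begin{equation}\label{eq:main}
\PP\Big(\big|\la\xi^{\mu+t},x(t)\ra-m_t\big|\le\eps\ \text{ for all } t\le e^{cn}\ \Big|\ \text{patterns}\Big)\ge1-e^{-cn}.
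\end{equation}
\item \textup{(\textbf{Failure above capacity})} Let $\alpha>\alpha_c(T)$ and $m_0\in[0,1]$. Then $m_t\to0$. For every fixed $k$, the bound \eqref{eq:main} holds with the horizon $e^{cn}$ replaced by $k$, and with $c=c(\eps,k)$. Thus the overlap falls below any positive level in bounded time.
\item \textup{(\textbf{Value of the capacity})} As $T\to0$, $\alpha_c(T)$ tends to the constant in \eqref{eq:const}.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponential order in \eqref{eq:main} is optimal. When $W$ has bounded norm, every transition has probability at least $e^{-Cn}$, so the noise destroys recall within $e^{O(n)}$ steps.
\end{remark}

The full proof is in Appendix~\ref{app:main}. We outline its three ideas here.

\begin{proof}[Proof Sketch]
\textit{1.} We realize a noisy update as a stopped Brownian motion and apply It\^o's formula to $\cF^k$. Only traces of products of $W$ and diagonal matrices appear. These concentrate at speed $n^2$, so they can be controlled for all states at once. This gives Proposition~\ref{prop:forget}.

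\textit{2.} We show that two forecast trajectories approach each other geometrically, except with probability $e^{-cn}$, where $c$ \emph{does not depend on the number of steps}. An event this unlikely remains unlikely after a Gaussian perturbation is shifted by an arbitrary small vector. By the first step, the Gaussian perturbation can then be removed. This gives stability against all small perturbations, as in Proposition~\ref{prop:stab}.

\textit{3.} Call a time good if the $k$-step forecast from the current state is close to the one from the corresponding cue. The two propositions show that a good time is followed $k$ steps later by another, except with exponentially small probability. Errors therefore do not accumulate.
\end{proof}

\section{Adversarial Perturbations and Biological Plausibility}\label{sec:adv}

The Hebbian rule is local and sees each pair of consecutive patterns once. The next result shows that neither the weights nor the updates need to be precise. An \emph{adversary with budget $c$} knows the patterns and the noise up to the current step. At every step it adds a vector of norm $\|\cdot\|\le c$ to the fields $Wx(t)$, and after the update it flips at most $cn$ neurons.

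\begin{theorem}[Recall under attack]\label{thm:adv}
Assume \textup{(S)}. For every $\eps>0$ there is $c>0$ such that, with probability $1-o(1)$ over the patterns, \eqref{eq:main} holds for every $\mu$ and every adversary with budget $c$.
\end{theorem}

In particular, $W$ may be replaced by any matrix within operator norm $c$ of it. This covers the convention $w_{ii}=0$, since $\max_i|W_{ii}|\to0$ in probability.

\section{Conclusion}

The Hebbian asymmetric Hopfield network has the sequence capacity predicted in \cite{dcs}, and below capacity it replays whole sequences exponentially many times. The proof works with a forecast of the state, which is stable, and never needs two noisy trajectories of the network to coalesce.

\paragraph{Limitations.}
The temperature may be arbitrarily small but must be positive. We do not prove long-time recall for the deterministic dynamics at $T=0$. The failure statement concerns cues whose errors are independent of the patterns; it does not exclude specially chosen initial states. For logistic noise we have not shown that $\mathcal E_T$ is empty. As in \cite{dcs}, recall means a prescribed positive overlap, not error-free reproduction.

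\appendix

\section{The Mean-Field Recursion}\label{app:rec}

Both choices of $f$ are odd and increasing, have bounded derivatives of all orders, and satisfy $|f|<1$ and $f''<0$ on $(0,\infty)$. These properties pass to $f_r$. For the last one, write $f_r''(h)$ as the integral of $f''$ over $(0,\infty)$ against a positive difference of two Gaussian densities. Also $\partial_rf_r=\frac12f_r''$, and $\sqrt r f_r'(m)=\E[gf(m+\sqrt r g)]$ has positive derivative in $r$.

\subsection{Proof of Lemma~\ref{lem:rec}}

\noindent\textbf{Step 1: Monotonicity.}
For $m,r>0$, the Jacobian $D\Psi$ has positive diagonal and negative off-diagonal entries. So on $[0,1]\times[\alpha,\alpha+1]$, the map $\Psi$ preserves the order in which larger $m$ and smaller $r$ are greater. The orbit of the greatest point $(1,\alpha)$ decreases to the greatest fixed point and dominates every other orbit. This proves the claim for $\alpha>\alpha_c$.

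\medskip\noindent\textbf{Step 2: Stability.}
By concavity, $m=f_r(m)$ has a positive solution $m(r)$ exactly when $f_r'(0)>1$. This holds on an interval $[0,r_0)$ with $r_0\le1$, which we may assume nonempty. The solution is unique, and $\chi(r):=f_r'(m(r))<1$. Fixed points with $m>0$ correspond to solutions of
\[
\alpha=\Lambda(r):=r(1-\chi(r)^2).
\]
The function $\Lambda$ is analytic and positive on $(0,r_0)$ and tends to $0$ at both ends. It is $C^1$ up to $0$, with $\Lambda'(0)>0$. Hence $\alpha_c=\max\Lambda$. For $\alpha<\alpha_c$, the greatest fixed point is given by the smallest solution $r^*$, and $\Lambda'(r^*)\ge0$. Since $\Lambda'$ has finitely many zeros before the first maximizer, $\Lambda'(r^*)>0$ for $\alpha$ outside a finite set $\mathcal E_T$.

Implicit differentiation gives $\det(I-D\Psi)=(1-\chi)\Lambda'(r^*)$ at this fixed point. The matrix $D\Psi$ is conjugate to a positive matrix with upper left entry $\chi$. Its eigenvalues therefore satisfy $\lambda_-<\chi<1$ and $|\lambda_-|<\lambda_+$. So $\Lambda'(r^*)>0$ implies $\lambda_+<1$. The set of $m_0$ attracted to this point is then open in $[0,1]$. By Step 1 it is an interval containing $1$.

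\medskip\noindent\textbf{Step 3: Gaussian noise.}
Put $a=m(r)/\sqrt{r+T^2}$. Then $r+T^2=\erf(a/\sqrt2)^2/a^2$, which has negative derivative in $a$. Moreover $\chi=1/(1+u)$, where $u=\sum_{j\ge1}a^{2j}/(2j+1)!!$. With $w=a^2/u$ we have $au'/u=w(1+u)-1$, and differentiation gives
\[
\frac{d\log\Lambda}{d\log a}=\frac{2u}{1+u}\Big(\frac{w(1+u)-1}{u(2+u)}-\frac{r+T^2}{r}\Big).
\]
The first fraction in the bracket increases in $w$. Its partial derivative in $u$ has the sign of $2(1+u)-w((1+u)^2+1)$. This is negative, since $w(1+u)=1+au'/u\ge3$. As $a$ grows, $w$ decreases, while $u$ and $(r+T^2)/r$ increase. So the bracket is strictly decreasing, and $\Lambda$ has a single critical point. Thus $\mathcal E_T$ is empty.

\medskip\noindent\textbf{Step 4: Low temperature.}
As $T\to0$, $f_r(m)$ and its $m$-derivative converge to those of $\erf(m/\sqrt{2r})$, locally uniformly for $r>0$. A positive solution of the limiting equation $m=\erf(m/\sqrt{2r})$ is simple, so it persists for small $T$. With $x=m/\sqrt{2r}$, the limiting value of $\Lambda$ is the expression in \eqref{eq:const}. This gives the lower bound. For the upper bound, take a convergent subsequence of maximizers $(m,r)$. If $r\to0$, then $\Lambda\to0$. If $r$ stays positive and $m\to0$, then $f_r(m)/m=1$ forces $\chi\to1$, so again $\Lambda\to0$. Otherwise the limit is a positive solution of the limiting equation. \qed

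\subsection{Splitting the variance}

We shall write $r=s+v$, where $s$ is the part of the crosstalk present in the forecast. For $u=(m,s,v)$ put
\begin{gather*}
\chi(u)=f'_{s+v}(m),\qquad q(u)=\E f_v(m+\sqrt s g)^2,\qquad
\theta(u)^2=\chi(u)^2+\alpha\,\E f_v'(m+\sqrt s g)^2,\\
\Phi(u)=\big(f_{s+v}(m),\ \alpha q+\chi^2s,\ \alpha(1-q)+\chi^2v\big).
\end{gather*}
The map $\Phi$ is smooth for $s,v\ge0$, and it acts on $(m,s+v)$ as $\Psi$. Let $u_t=\Phi^t(m_0,\alpha,0)$.

\begin{lemma}\label{lem:split}
Under \textup{(S)}, $u_t$ converges to a fixed point $u^*=(m^*,s^*,v^*)$ with $s^*,v^*>0$ and $\theta(u^*)<1$. The spectral radius of $D\Phi(u^*)$ is less than $1$.
\end{lemma}

\begin{proof}
In the coordinates $(m,r,s)$ the map is triangular. Let $\psi(s)$ be its last component at $(m,r)=(m^*,r^*)$. The heat equation gives $\psi'=\theta^2$, which increases in $s$. Also $\psi(0)=\alpha(m^*)^2>0$ and $\psi(r^*)<r^*$, since $q<1$. So the increasing convex function $\psi$ has a unique fixed point $s^*\in(0,r^*)$, and $\psi'(s^*)<1$. The upper limit $\bar s$ of $s_t$ satisfies $\bar s\le\psi(\bar s)$, and the lower limit satisfies the reverse inequality. Hence $s_t\to s^*$.
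\end{proof}

\section{Forgetting the Noise}\label{app:forget}

Give $\R^p$ its Euclidean norm $|\cdot|$ and standard basis $(e_\mu)$. Define
\[
Ay=(\la\xi^\mu,y\ra)_\mu,\qquad A^*z=\sum_\mu z_\mu\xi^\mu,\qquad Se_\mu=e_{\mu+1},\qquad\text{so that } W=A^*SA .
\]
By the standard norm bound for sub-Gaussian matrices, we can fix $K\ge6+\sqrt\alpha$ with $\PP(\|A\|>K)\le e^{-2n}$.

\subsection{A trace formula, uniform over diagonal matrices}

We use two published facts. First, a normalized Wigner matrix with $\pm1$ entries is almost surely asymptotically semicircular and free from any deterministic family with bounded norms and convergent joint moments \cite[Theorem 5.4.5]{agz}. Second, a convex $L$-Lipschitz function of independent signs differs from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$ \cite{talagrand}. Reducing polynomial traces to convex functions is an idea from \cite{meckes}.

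\begin{lemma}\label{lem:trace}
Fix $j\ge0$ and $L$. For $d_0,\dots,d_j\in[-L,L]^n$ put $D_l=\diag(d_l)$ and
\[
M=WD_jW\cdots WD_0,\qquad \tau=\alpha\|d_0\|^2\prod_{l=1}^j\big(\la d_l\ra^2+\alpha\|d_l\|^2\big).
\]
Then $\sup_{d_0,\dots,d_j}\|(MM^\top)_{\mathrm{diag}}-\tau\mathbf 1\|\to0$ in probability, where $(\cdot)_{\mathrm{diag}}$ is the vector of diagonal entries.
\end{lemma}

\begin{proof}
The diagonal entries are bounded when $\|A\|\le K$. So it suffices to show that $\varphi=\frac1n\tr(\diag(d)MM^\top)$ equals $\la d\ra\tau+o(1)$, uniformly also in $d\in[-1,1]^n$.

First fix deterministic diagonals, and pass to a subsequence along which their joint moments converge. Let $\Xi$ be the $p\times n$ pattern matrix and $X=\Xi/\sqrt n$, so that $W=X^\top SX$. Embed $\Xi$ as a block of a Wigner matrix. By freeness, the limit of $\varphi$ is a sum over noncrossing pairings of the letters $X$ with the letters $X^\top$. Each pairing contributes the product of $\frac1n\tr$ over its faces.

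We have $\tr S^a=0$ for fixed $a\ne0$ and large $n$. Hence the only contributing pairs within $M$ are adjacent pairs $XD_lX^\top$, and likewise within $M^\top$. The remaining letters of $M$ and $M^\top$ are matched in mirror order. The faces between them include factors $\frac1n\tr S^{a-b}$, which force the same indices $l$ to be paired within both halves. Each $l\ge1$ thus contributes $\la d_l\ra^2$ or $\alpha\|d_l\|^2$, and the two ends contribute $\la d\ra\alpha\|d_0\|^2$. The sum is $\la d\ra\tau$.

On the convex set $\{\|A\|\le K\}$, the function $\varphi$ of $\Xi$ has gradient $O_{j,L}(1/n)$ and Hessian norm $O_{j,L}(1/n^2)$. Adding a large multiple of $\|\Xi\|_{\mathrm{HS}}^2/n^2$, which is constant on sign matrices, makes it convex and keeps it $O_{j,L}(1/n)$-Lipschitz. Extend it to the whole space with both properties. Then a deviation by $\eps$, together with $\|A\|\le K$, has probability at most $e^{-cn^2}$, where $c=c(\eps,j,L)$. A union bound over a supremum-norm net of the diagonals, of size $e^{O_{\eps,j,L}(n)}$, finishes the proof.
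\end{proof}

Call a set $B$ of patterns \emph{balanced} if the empirical law of $(\sigma_i,(\xi_i^\mu)_{\mu\in B})$, $i\le n$, is within total variation $n^{-1/4}$ of the product of the empirical law of $\sigma$ and the uniform law. By Hoeffding's inequality and a diagonal argument, there is an event $\Omega_n$ of probability $1-o(1)$ on which:
\begin{itemize}
\item $\|A\|\le K$;
\item all sets of size at most $\log\log n$ are balanced;
\item the supremum in Lemma~\ref{lem:trace} is $o(1)$ for each fixed $j,L$.
\end{itemize}

\subsection{Randomizing a forecast}

Bessel's inequality gives $f_v(h)^2+vf_v'(h)^2\le\E f(h+\sqrt v g)^2$. If $\|y\|\le1$ and $\|A\|\le K$, then most coordinates of $Wy$ lie in $[-2K^2,2K^2]$. Hence there is a constant $\kappa\in(0,1)$ such that, in \eqref{eq:F},
\begin{equation}\label{eq:bessel}
v'\ge\alpha\kappa+v\big(\la d\ra^2+\alpha\|d\|^2\big),\qquad d=f_v'(Wy).
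\end{equation}

\begin{lemma}\label{lem:ito}
Let $Y=(y,v)$ with $y\in[-1,1]^n$. Define a random forecast $\tilde Y$ in either of two ways.
\begin{enumerate}
\item[\textup{(G)}] $\tilde Y=(y+\sqrt\tau g,\ v-\alpha\tau)$, where $\tau\le\min(1,v/\alpha)$.
\item[\textup{(B)}] $\tilde Y=(x',0)$, where $x'$ has independent $\pm1$ coordinates with mean $y$, and $v=\alpha(1-\|y\|^2)$.
\end{enumerate}
There are $C$ and $\lambda<1$ such that for each fixed $k$, on $\Omega_n$ and uniformly in $Y,\tau,\nu$,
\[
\E\dist(\cF^k\tilde Y,\cF^kY)\le C\lambda^k+o(1),\qquad \E\big|[\cF^k\tilde Y]_\nu-[\cF^kY]_\nu\big|=o(1).
\]
\end{lemma}

\begin{proof}
Let $y(\ell)$, $\ell\ge0$, be a Brownian motion in $\R^n$ started at $y$. In case (G), stop it at time $\tau$. In case (B), stop each coordinate when it reaches $\pm1$. Let $\varsigma_i(\ell)\in\{0,1\}$ indicate that coordinate $i$ is still moving, and put $v(\ell)=v-\alpha\E\|y(\ell)-y\|^2$. The path $(y(\ell),v(\ell))$ leads from $Y$ to $\tilde Y$, and $\E\int\la\varsigma\ra\,d\ell\le1$.

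\medskip\noindent\textbf{Step 1: The generator.}
Fix $\varsigma\in\{0,1\}^n$ and an arbitrary forecast $(y_0,v_0)$. Regard
\[
(y_t,v_t)=\cF^t(y_0,v_0),\qquad h_t=Wy_t,\qquad d_t=f'_{v_t}(h_t)
\]
as functions of $(y_0,v_0)$. With $\partial_i$ the derivative in $y_{0,i}$, put
\[
\cL=\tfrac12\sum_i\varsigma_i\partial_i^2-\alpha\la\varsigma\ra\partial_{v_0},\qquad \Gamma(F)=\sum_i\varsigma_i(\partial_iF)^2 .
\]
Define $\tau_0=\alpha\la\varsigma\ra$ and $\tau_{t+1}=(\la d_t\ra^2+\alpha\|d_t\|^2)\tau_t$. All estimates below are uniform in $\varsigma,y_0,v_0$, for $t\le k$.

The scalars $v_t$, $\la d_t\ra$ and $\la\xi^\nu,y_t\ra$ are $O_k(1)$-Lipschitz for $\|\cdot\|$. So their $\Gamma$ is $O_k(1/n)$. The Jacobian of $h_t$ in $y_0$, multiplied by $\diag(\varsigma)$, equals
\[
W\diag(d_{t-1})W\cdots\diag(d_0)W\diag(\varsigma)
\]
plus a matrix of rank at most $t$ and norm $O_k(1)$, which comes from differentiating the $v$'s. By Lemma~\ref{lem:trace}, the bounded vector $\gamma_t=(\Gamma(h_{t,i}))_i$ therefore satisfies $\|\gamma_t-\tau_t\mathbf1\|=o(1)$. It follows that
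\begin{equation}\label{eq:qv}
\tfrac1n\textstyle\sum_i\Gamma(y_{t+1,i})=\|d_t\|^2\tau_t+o(1).
\end{equation}

We claim that
\begin{equation}\label{eq:drift}
\|\cL y_t\|=o(1),\qquad \cL v_t=-\tau_t+o(1).
\end{equation}
This is exact for $t=0$. For $\phi\in\{f,f'\}$, the chain rule and $\partial_v\phi_v=\frac12\phi_v''$ give
\[
\cL\phi_{v_t}(h_{t,i})=\phi_{v_t}'(h_{t,i})\,(W\cL y_t)_i+\tfrac12\phi_{v_t}''(h_{t,i})\,(\cL v_t+\gamma_{t,i})+O_k(n^{-1/2}).
\]
If \eqref{eq:drift} holds at $t$, this vector has norm $o(1)$. So $\|\cL y_{t+1}\|$ and $\cL\la d_t\ra$ are $o(1)$. By \eqref{eq:qv}, $\cL\|y_{t+1}\|^2=\|d_t\|^2\tau_t+o(1)$. Applying $\cL$ to \eqref{eq:F} now gives
\[
\cL v_{t+1}=-\alpha\|d_t\|^2\tau_t-\la d_t\ra^2\tau_t+o(1),
\]
which proves the claim.

\medskip\noindent\textbf{Step 2: Decay.}
By \eqref{eq:bessel}, for $t\ge2$ we have $v_t\ge\alpha\kappa$ and
\[
\frac{\tau_{t+1}}{v_{t+1}}\le\Big(1-\frac{\alpha\kappa}{\alpha+1}\Big)\frac{\tau_t}{v_t}
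\]
(the case $\varsigma=0$ is trivial). So $\tau_k\le C\lambda^{2k}\la\varsigma\ra$ for constants $C$ and $\lambda<1$.

\medskip\noindent\textbf{Step 3: It\^o's formula.}
Apply It\^o's formula to $\cF^k(y(\ell),v(\ell))$ on a fixed interval $[0,\ell_0]$ with $\ell_0\ge1$. Since $v'(\ell)=-\alpha\E\la\varsigma\ra$, the drift differs from $\cL\cF^k$ by $O_k(|\la\varsigma\ra-\E\la\varsigma\ra|)$. This has mean $O_k(n^{-1/2})$, because the coordinates are independent.

By \eqref{eq:drift}, the total drift has expected size $o(1)$ for $y_k$, and at most $C\lambda^{2k}+o(1)$ for $v_k$. By \eqref{eq:qv}, the martingale part of $y_k$ has mean square norm at most $\E\int\tau_k\,d\ell/\alpha+o(1)\le C\lambda^{2k}+o(1)$. The martingale parts of $v_k$ and $\la\xi^\nu,y_k\ra$ have variance $o(1)$.

This settles case (G). In case (B), each coordinate is still moving at time $\ell_0$ with probability at most $1/\ell_0$. So the rest of the path changes $\cF^k$ by $O_k(\ell_0^{-1/2})$ in mean. Let $\ell_0\to\infty$ after $n\to\infty$.
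\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Apply case (B) with $Y=\cF(x,0)$, for which $x'$ is the update of $x$. Each quantity to be bounded is a nonnegative $O_k(1)$-Lipschitz function of $x'$. It is at most twice its mean on a set of probability at least $\frac12$. By the bounded differences inequality, $x'$ is within Hamming distance $\delta n$ of this set, except with probability $2e^{-\delta^2n/2}$. Such a change moves the quantity by $O_k(\sqrt\delta)$. Choose $\delta$ small in terms of $\lambda^k$ and $\eps$, and take a union bound over $j$ and $\nu$.
\end{proof}

\section{Stability of Forecasts}\label{app:stab}

\subsection{Comparison with Gaussian patterns}

A \emph{run} consists of a fixed number $N$ of queries $y^1,\dots,y^N\in\R^n$, their answers
\[
z^j=SAy^j,\qquad h^j=A^*z^j,
\]
and a real output $\mathcal O$. Given the patterns in a set $B^\circ$ of bounded size, $y^j$ is a function of $h^1,\dots,h^{j-1}$, and $\mathcal O$ is a function of $h^1,\dots,h^N$. We require these functions to have Lipschitz constants bounded independently of $n$. We also require $\|y^j\|\le2$ and $\max_i|y_i^j|\le2\log n$ for all inputs. Finitely many iterates of $\cF$ from a cue form a run.

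For $B\supseteq B^\circ$, let $\PP^B$ denote any law under which the patterns in $B$ are fixed balanced sign vectors and the others are independent standard Gaussian vectors. For bounded $|B|$, we have $\PP^B(\|A\|>K)\le e^{-2n}$ for large $n$.

\begin{lemma}\label{lem:compare}
For every $\eps\in(0,1)$ there is $L$, depending on $\eps$ and the bounds defining the run, such that for large $n$ and all $\vartheta$,
\[
\PP(\Omega_n,\ \mathcal O>\vartheta+\eps)\le e^{\eps n}\Big(\sup_{|B|\le L}\PP^B(\|A\|\le K,\ \mathcal O>\vartheta)+e^{-n}\Big).
\]
\end{lemma}

\begin{proof}
For a uniform sign $\xi$, $a\in\R$ and $b\ge0$, we have
\begin{equation}\label{eq:swap}
\E e^{a\xi-b\xi^2/2}=e^{-b/2}\cosh a\le e^{b^2}(1+b)^{-1/2}e^{a^2/(2+2b)}=e^{b^2}\,\E e^{ag-bg^2/2}.
\end{equation}
Indeed, the Legendre transform of $\log\cosh$ is at least $m^2/2+m^4/12$. Hence
\[
\log\cosh a-\frac{a^2}{2+2b}\le\max_m\Big(\frac{bm^2}2-\frac{m^4}{12}\Big)\le b^2 .
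\]

Consider the noisy run with answers $\hat z^j=SAy^j+\delta g/\sqrt n$ and $\hat h^j=A^*\hat z^j+\delta g$. Each $g$ is fresh, and the queries and output are computed from the noisy answers. Under $\PP$ or $\PP^B$, outside probability $e^{-n}$, we have $\|A\|\le K$ and every $g$ has Euclidean norm $O(\sqrt n)$. For a small enough fixed $\delta$, the output then changes by at most $\eps/2$, and $|\hat z^j|\le C$.

Fix a transcript $(\hat z^j,\hat h^j)_j$ with $|\hat z^j|\le C$. Let $B$ consist of $B^\circ$ and all $\mu$ with $\max_j|\hat z^j_\mu|>\delta'$. Then $|B|\le L:=|B^\circ|+NC^2/\delta'^2$. Fix also the patterns in $B$, so that the queries are determined. As a function of the other patterns, the density of the transcript is proportional to
\[
\exp\Big(-\frac n{2\delta^2}\sum_j\big(|\hat z^j-SAy^j|^2+\|\hat h^j-A^*\hat z^j\|^2\big)\Big).
\]
The exponent is quadratic in each entry $\xi_i^\mu$. Its second derivative is $-b_{\mu i}$, where
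\[
b_{\mu i}=\delta^{-2}\sum_j\big((y_i^j)^2/n+(\hat z_\mu^j)^2\big)
\]
does not depend on the other entries. Replace the entries outside $B$ by Gaussians, one at a time. By \eqref{eq:swap}, the averaged density for signs is at most that for Gaussians times
\[
\exp\Big(\sum_{\mu\notin B,\,i}b_{\mu i}^2\Big)\le\exp\big(O_{N,\delta}(\log^2n+\delta'^2n)\big).
\]
Choose $\delta'$ so that this is at most $e^{\eps n/2}$. On $\Omega_n$ the set $B$ is balanced. Integrate over transcripts with output above $\vartheta+\eps/2$, sum over the polynomially many $B$, and remove the added noise.
\end{proof}

\subsection{A Gaussian estimate whose rate does not depend on the length}

Fix $B$ and a set $B'\supseteq B$ of bounded size. Given a run, put
\[
\mathcal X=\operatorname{span}(y^j),\qquad \cZ=\operatorname{span}(z^j)+\R^{B'},\qquad Q=(I-P_\cZ)A,
\]
where $P$ denotes orthogonal projection. Let $\sigma'$ and $(\zeta_\mu)$ be independent. Here $\sigma'$ is a sign with mean $m_0$, and $\zeta_\mu$ is a uniform sign for $\mu\in B$ and standard Gaussian otherwise. Put $Uz=\sum_\mu z_\mu\zeta_\mu$.

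\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0>0$ with the following property. Fix $\eps\in(0,1)$, $N$ and $|B'|$. For large $n$, with $\PP^B$-probability at least $1-e^{-c_0\eps^2n}$:
\begin{enumerate}
\item[\textup{(P1)}] a uniform index $\iota\in\{1,\dots,n\}$ can be coupled with $(\sigma',\zeta)$ so that $\|\sigma_\iota-\sigma'\|_{L^2}\le\eps$ and $\|(A^*z)_\iota-Uz\|_{L^2}\le\eps|z|$ for all $z\in\cZ$;
\item[\textup{(P2)}] $\big||Qy|-\sqrt\alpha\,\|y\|\big|\le\eps\|y\|$ for all $y\in\mathcal X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it fails with probability at most $e^{-\eps^2n/2+o(n)}$. We show that (P1) and (P2) hold, with an absolute multiple of $\eps$, on the intersection of an absolute number of likely events.

\medskip\noindent\textbf{Step 1: Conditioning.}
Reveal the patterns in $B'$. Let $P_0$ project onto the other coordinates, and put $A_0=P_0A$. Apply Gram--Schmidt to $(y^j)$ and to $(P_0z^j)$, obtaining $(a_j)$ and $(b_j)$. A vector is set to zero when no new direction appears, and zero vectors are ignored in the identities below.

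Reveal $A_0a_1,A_0^*b_1,A_0a_2,\dots$ in order. Each direction is determined by what precedes it, and the unexplored block of $A_0$ remains Gaussian. So on an enlarged space there are vectors $g_j\sim N(0,P_0/n)$ and $\gamma_j\sim N(0,I_n)$, each independent of everything before it, with
\[
A_0a_j-g_j\in\operatorname{span}(b_l:l<j),\qquad A_0^*b_l-\gamma_l\in\operatorname{span}(a_j:j\le l).
\]
Taking inner products gives
\begin{equation}\label{eq:cond}
A^*b_l=\gamma_l+\sum_{j\le l}\big(b_l\cdot g_j-\la\gamma_l,a_j\ra\big)a_j,\qquad Qa_j=g_j-P_\cZ g_j .
\end{equation}
The sum $n\sum_{j\le l}\la\gamma_l,a_j\ra^2$ is dominated by a chi-square variable with $N^2$ degrees of freedom. So $\sum_{j\le l}\la\gamma_l,a_j\ra^2\le\eps^2$ is likely.

\medskip\noindent\textbf{Step 2: The shift makes the feedback small.}
We show that, on two likely events,
\begin{equation}\label{eq:feedback}
\sum_j|P_\cZ g_j|^2\le2\eps^2 .
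\end{equation}
We have $Ay^j\in\R^{B'}+\operatorname{span}(g_1,\dots,g_j)+\operatorname{span}(z^1,\dots,z^{j-1})$. By induction, $z^j$ is a combination of vectors $S^lg_i$ and $S^le_\nu$ with $\nu\in B'$ and $1\le l\le j$.

Choose one index in every cycle, and order each cycle starting from it. Let $R$ consist of these indices, the set $B'$, and the first $N$ successors of all of them. Then $|R|=o(n)$. Let $H$ be the matrix with rows $\mu\notin R$, columns $(i,l)\in\{1,\dots,N\}^2$, and entries $g_{i,\mu-l}$. We have shown that
\[
\cZ\subseteq\R^R\oplus\operatorname{range}H .
\]
The bound $\sum_j|P_{\R^R}g_j|^2\le\eps^2$ is likely, since only $o(n)$ Gaussian variables are involved.

For the range of $H$ we use a self-normalized martingale bound, as in \cite{pkl}. Row $\mu$ of $H$ depends only on coordinates that precede $\mu$. So for deterministic $c_1,\dots,c_N\in\R^{N^2}$,
\[
\E e^{nJ(c)}=1,\qquad J(c)=\sum_j\big(g_j\cdot Hc_j-\tfrac12|Hc_j|^2\big).
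\]
The maximum of $J$ is $\frac12\sum_j|P_{\operatorname{range}H}\,g_j|^2$.

Outside superexponentially small probability, all $|g_j|\le n$ and the singular values of $H$ lie in $[1/n,n]$. For the lower bound, select $\Omega_N(n)$ rows with disjoint entries. For a fixed unit vector $c$, each such coordinate of $Hc$ is at most $2/n$ in absolute value with probability at most $2/\sqrt n$, independently. A net of polynomial size then handles all $c$. On this event the maximizer of $J$ has $|c_j|\le n^2$. So a deterministic net of polynomial size attains the maximum up to $o(1)$. Markov's inequality and a union bound make $\max J\le\eps^2/2$ likely. This proves \eqref{eq:feedback}.

\medskip\noindent\textbf{Step 3: Conclusion.}
It is likely that all singular values of $(g_1,\dots,g_N)$ are within $2\eps$ of $\sqrt\alpha$. With \eqref{eq:cond} and \eqref{eq:feedback}, this gives (P2).

Consider the array with columns $\sigma$, $(\xi^\mu)_{\mu\in B'}$ and $(\gamma_l)$. Take the quadratic Wasserstein distance from the empirical law of its rows to the law of $\sigma'$, $(\zeta_\mu)_{\mu\in B'}$ and $N$ further independent Gaussians. Its mean is $o(1)$, because $B$ is balanced. It is an $n^{-1/2}$-Lipschitz function of the Gaussian entries. By Gaussian concentration, it is likely to be at most $2\eps$.

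The nonzero $b_l$ are orthonormal and supported outside $B'$. So we may identify the Gaussian coupled to $\gamma_l$ with $Ub_l$. The coefficients in the first formula of \eqref{eq:cond} have total square at most $6\eps^2$. Cauchy--Schwarz now gives (P1).
\end{proof}

Taking adjoints in (P1) gives, for all $y\in\R^n$,
\begin{equation}\label{eq:adj}
\big|P_\cZ Ay-P_\cZ\E[\zeta\,y_\iota]\big|\le\eps\|y\| .
\end{equation}

\subsection{One step of the forecast map}

Label the starting index $0$, and consider runs made of forecasts at times $0,\dots,2k$. Take $B^\circ=\{0,\dots,2k+1\}$ and
\[
B_t=\bigcup_{i=0}^{2k-t}(B-i),\qquad B'=B_0 .
\]
Then $B\subseteq B_t$ and $B_{t+1}-1\subseteq B_t$. For a forecast $(y,v)$ at time $t$, write
\[
z=SAy=m\,e_{t+1}+z^\perp,\qquad m=\la\xi^t,y\ra,\qquad u=(m,|z^\perp|^2,v),\qquad w=|P_{\R^{B_t}}z^\perp| .
\]
Thus $w$ bounds the spurious overlap with the patterns that are still signs. For two forecasts at the same time, put
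\[
\Delta_z=|z^\perp-\tilde z^\perp|,\qquad \Delta_u=|u-\tilde u|,\qquad \Delta=\Delta_z+\Delta_u,\qquad \eps'=\sqrt\eps+w+\tilde w .
\]
In the next lemma, primes on $u,w,y,\Delta_z$ refer to the images under $\cF$.

\begin{lemma}\label{lem:step}
Assume $\|A\|\le K$, \textup{(P1)} and \textup{(P2)}, and suppose that $y,\tilde y,y',\tilde y'$ are queries. With implicit constants independent of $k$ and $B$,
\begin{align}
u'&=\Phi(u)+O(\eps+w^2),\qquad w'\le\chi(u)w+O(\eps+w^2),\label{eq:s1}\\
u'-\tilde u'&=\Phi(u)-\Phi(\tilde u)+O(\eps'\Delta).\label{eq:s2}
\end{align}
If \textup{(S)} holds and $|z^\perp|^2,|\tilde z^\perp|^2\ge s^*/2$, then also
\begin{equation}\label{eq:s3}
\Delta_z'\le\theta(u)\Delta_z+O(\Delta_u+\eps'\Delta).
\end{equation}
A cue at any time has $u=(m_0,\alpha,0)+O(\eps)$ and $w=O(\eps)$.
\end{lemma}

\begin{proof}
For a cue at time $t$, (P1) gives $y_\iota=\sigma'\zeta_t+O(\eps)$ in $L^2$. By \eqref{eq:adj}, $P_\cZ Ay=m_0e_t+O(\eps)$. The last claim follows from (P2), since $Qy$ vanishes on $B'$.

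Call a quantity \emph{negligible} if its norm is $O(\eps+w^2)$ at each of the two forecasts, and its two values differ by $O(\eps'\Delta)$. Write $\approx$ for equality up to a negligible term. All quantities below are bounded and change by $O(\Delta)$ between the two forecasts. Hence $\approx$ is preserved by sums and inner products. We use Khintchine's inequality $\|Uz\|_{L^8}\le C|z|$. Let $\phi\in\{f,f'\}$.

\medskip\noindent\textbf{Step 1: Ideal fields.}
With $h=(A^*z)_\iota$, we claim that $\phi_v(h)\approx\phi_v(Uz)$ in $L^2$. The size bound is (P1). Along the segment joining $(z,v)$ to $(\tilde z,\tilde v)$, the derivative of the difference is
\[
\phi_v'(h)(\dot h-U\dot z)+\big(\phi_v'(h)-\phi_v'(Uz)\big)U\dot z+\tfrac12\big(\phi_v''(h)-\phi_v''(Uz)\big)\dot v .
\]
The bracket in the middle term is bounded and is $O(\eps)$ in $L^2$, so it is $O(\sqrt\eps)$ in $L^4$. By H\"older's inequality, the derivative is $O(\sqrt\eps\,\Delta)$ in $L^2$.

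\medskip\noindent\textbf{Step 2: Removing the spurious signs.}
Let $z^B=P_{\R^B}z^\perp$, so that $|z^B|\le w$, and put $H=U(z-z^B)$. Then
\[
\phi_v(Uz)\approx X:=\phi_v(H)+\phi_v'(H)\,Uz^B .
\]
Indeed, the remainder is $(Uz^B)^2\int_0^1(1-a)\phi_v''(H+aUz^B)\,da$. It is $O(w^2)$ in $L^2$, and its derivative along the segment is $O((w+\tilde w)\Delta)$.

The variables $\zeta_\mu$ with $\mu\in B\setminus\{t+1\}$ are independent of $H$ and $\tilde H$. They enter $\E X$, $\E[\zeta X]$ and the inner products among $X,\tilde X$ only through their first two moments. So we may replace them by Gaussians and apply the same expansion in reverse.

\medskip\noindent\textbf{Step 3: Gaussian computation.}
Let $(G,\tilde G)$ be centered Gaussian and independent of $\zeta_{t+1}$, with covariance equal to the Gram matrix of $(z^\perp,\tilde z^\perp)$. Put $Z=f_v(m\zeta_{t+1}+G)$, and write $s=|z^\perp|^2$. Steps 1 and 2, Gaussian integration by parts, \eqref{eq:adj} and (P2) give
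\begin{gather*}
\la f_v'(A^*z)\ra\approx\chi(u),\qquad \|y'\|^2\approx q(u),\qquad |Qy'|^2\approx\alpha q(u),\\
P_\cZ Ay'\approx f_{s+v}(m)\,e_{t+1}+\chi(u)z^\perp,\qquad \|y'-\tilde y'\|=\|Z-\tilde Z\|_{L^2}+O(\eps'\Delta).
\end{gather*}
Here the error in \eqref{eq:adj} is negligible because it is linear in $y'$. The error in (P2) is negligible because it is a quadratic form of norm $O(\eps)$ on $\mathcal X$.

The decomposition $Ay'=P_\cZ Ay'+Qy'$ is orthogonal, so $u'\approx\Phi(u)$. Since $Qy'$ vanishes on $B'$ and $B_{t+1}-1\subseteq B_t$, the bound on $w'$ follows too. This proves \eqref{eq:s1} and \eqref{eq:s2}. The same decomposition gives
\[
\Delta_z'=\big(|\chi(u)z^\perp-\chi(\tilde u)\tilde z^\perp|^2+\alpha\|Z-\tilde Z\|_{L^2}^2\big)^{1/2}+O(\eps'\Delta).
\]
At a cost of $O(\Delta_u)$, replace $\tilde m,\tilde v$ by $m,v$ and rescale $\tilde z^\perp$ to length $\sqrt s$. Let $\varrho$ be the correlation of $G$ and $\tilde G$. Expanding in Hermite polynomials and using $1-\varrho^j\le j(1-\varrho)$ gives
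\[
\|Z-\tilde Z\|_{L^2}^2\le\E f_v'(m+\sqrt s g)^2\;|z^\perp-\tilde z^\perp|^2 .
\]
This proves \eqref{eq:s3}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

\noindent\textbf{Step 1: Fixed times.}
By \eqref{eq:s1} and induction, a trajectory from a cue satisfies $|u-u_t|+w=O_t(\eps)$ after $t$ steps, uniformly in $B$. By Lemmas~\ref{lem:gauss} and~\ref{lem:compare}, any fixed error in the overlap has exponentially small probability on $\Omega_n$. A union bound over $\mu$ proves the first assertion.

\medskip\noindent\textbf{Step 2: Contraction.}
Assume (S). By Lemma~\ref{lem:split}, there are a norm $|\cdot|_*$, a number $\lambda_0<1$ and a ball about $u^*$ on which $\Phi$ is a $\lambda_0$-contraction, $\chi\le\theta\le\lambda_0$ and $s\ge s^*/2$. Put
\[
\mathcal R(\omega)=\{|u-u^*|_*\le\omega,\ w\le\omega\}.
\]
We choose constants in the following order.
\begin{itemize}
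\item Choose $L_0$ large and then $\omega$ small. By \eqref{eq:s2} and \eqref{eq:s3}, if $\eps\le\omega$, the quantity $\Delta_z+L_0|u-\tilde u|_*$ contracts by a factor $\lambda<1$ for pairs in $\mathcal R(\omega)$. By \eqref{eq:s1}, both $\mathcal R(\omega)$ and $\mathcal R(\omega/2)$ are invariant once $\eps$ is small.
\item Choose $k_0$ and then $\eps$ so that a trajectory from a cue lies in $\mathcal R(\omega/2)$ after $k_0$ steps. This is possible by Step 1.
\item A \emph{kick} is a map $\mathcal K_{a,b}(y,v)=(y+a,(v-b)_+)$. Call it \emph{admissible} if $\|a\|\le\rho_0$, $0\le b\le\rho_0$ and $\max_i|a_i|\le\log n$. Choose $\rho_0\le1$ so that admissible kicks map $\mathcal R(\omega/2)$ into $\mathcal R(\omega)$.
\end{itemize}
None of these constants depends on $k$ or $B$.

Let $k>k_0$ and $0\le j\le k$. Fix a deterministic admissible kick $\mathcal K$, equal to the identity unless $j=k$. Consider the run formed by two trajectories. The first starts from the cue at time $0$ and is kicked at time $j$. The second starts from the cue at time $j$. Under the hypotheses of Lemma~\ref{lem:step}, both lie in $\mathcal R(\omega)$ from time $j+k_0$ on. Their distance at time $j+k$ is $O(\Delta)$, with $\Delta$ taken one step earlier, so it is $O(\lambda^k)$.

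Apply Lemma~\ref{lem:gauss}, and then Lemma~\ref{lem:compare} with parameter $\min(\lambda^k,c_0\eps^2/4,1/4)$. We obtain $C$ and $c>0$, \emph{independent of $k$}, such that for each fixed $k>k_0$, all large $n$ and every $\mu$,
\begin{equation}\label{eq:annealed}
\PP\Big(\Omega_n,\ \dist\big(\cF^k\mathcal K Y_j^\mu,\ Y_k^{\mu+j}\big)>C\lambda^k\Big)\le e^{-cn}.
\end{equation}
With the identity kick, a union bound proves (a).

\medskip\noindent\textbf{Step 3: From fixed kicks to all perturbations.}
Increase $\lambda$ if necessary so that Lemma~\ref{lem:ito} holds with it. Fix $\tau,\rho>0$, independent of $k$, with
\[
3\sqrt\tau\le\rho_0,\qquad 2\alpha\tau\le\min(\rho_0,\alpha\kappa),\qquad \rho\le\min(\sqrt\tau,\alpha\tau),\qquad \rho^2\le c\tau/4 .
\]
For $b$ in a $1/n$-net of $[0,\rho_0]$, let $\mathrm{Bad}_{\mu,b}$ be the set of $a$ such that $\mathcal K_{a,b}$ is admissible and the distance in \eqref{eq:annealed}, with $j=k$, exceeds $C\lambda^k$. By Fubini's theorem, Markov's inequality and a union bound, with probability $1-o(1)$ the patterns lie in $\Omega_n$ and satisfy
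\[
\PP_g(\sqrt\tau g\in\mathrm{Bad}_{\mu,b})\le e^{-cn/2}\qquad\text{for all }\mu,b .
\]
Fix such patterns. Write $Y_k^\mu=(\bar y,\bar v)$, and let $Y=(y,v)$ be any forecast as in (b). By \eqref{eq:bessel}, $\bar v\ge\alpha\kappa$, so $v\ge\alpha\tau$. The forecast $\tilde Y=(y+\sqrt\tau g,v-\alpha\tau)$ equals $\mathcal K_{a,b}Y_k^\mu$ for
\[
a=y-\bar y+\sqrt\tau g,\qquad b=\bar v-v+\alpha\tau\in[0,\rho_0].
\]
This kick is admissible with $g$-probability $1-o(1)$. Rounding $b$ to the net changes $\cF^k\tilde Y$ by $O_k(1/n)$.

The density of the law of $a$ with respect to that of $\sqrt\tau g$ has second moment $e^{n\|y-\bar y\|^2/\tau}\le e^{cn/4}$. By Cauchy--Schwarz, $a$ is bad with probability at most $e^{-cn/8}$. So with $g$-probability $1-o(1)$,
\[
\dist(\cF^k\tilde Y,Y_k^{\mu+k})\le C\lambda^k+o(1).
\]
By case (G) of Lemma~\ref{lem:ito}, $\dist(\cF^k\tilde Y,\cF^kY)=O(\lambda^k)$ with $g$-probability at least $\frac12$. Some $g$ satisfies both bounds, and the triangle inequality proves (b). \qed

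\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:adv}}

Take common constants $C,\lambda$ for Propositions~\ref{prop:forget} and~\ref{prop:stab}, and decrease $\rho$ so that $\rho\le\eps/4$. Fix $k$ large enough for Proposition~\ref{prop:stab}, and such that
\begin{equation}\label{eq:k}
C\lambda^k+\frac{2C\lambda^k}{1-\lambda}\le\rho,\qquad \sup_{t\ge k}|m_t-m_k|\le\eps/4 .
\end{equation}
Fix patterns with $\|A\|\le K$ for which both propositions hold, and for which $|[Y_t^\nu]_{\nu+t}-m_t|\le\eps/4$ for all $\nu$ and $t\le k$. Put $X_t=(x(t),0)$.

\medskip\noindent\textbf{Step 1: Every update is typical.}
Let $x'$ be the update of $x(t)$ without the adversary, using the same noise. Then $x(t+1)$ can differ from $x'$ only at:
\begin{itemize}
\item the at most $cn$ flipped neurons;
\item the at most $cn$ neurons whose field was moved by more than $\sqrt c$;
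\item the neurons with $|(Wx(t))_i+T\eta_i(t)|\le\sqrt c$.
\end{itemize}
The noise has a bounded density. So by Hoeffding's inequality, the last set has size $O(\sqrt c)\,n$, except with conditional probability $e^{-8cn}$.

Apply Proposition~\ref{prop:forget} with horizon $2k$ and accuracy $\eps/(8k)$. Use the Lipschitz continuity of $\cF^j$ and a union bound over $t$. If $c$ is small enough, then with probability at least $1-e^{-cn}$, for all $t\le e^{cn}$, all $j\le2k$ and all $\nu$,
\begin{equation}\label{eq:typ}
\dist(\cF^jX_{t+1},\cF^{j+1}X_t)\le2C\lambda^j,\qquad
\big|[\cF^jX_{t+1}]_\nu-[\cF^{j+1}X_t]_\nu\big|\le\frac{\eps}{4k}.
\end{equation}
We work on this event. Telescoping gives, for $0\le i\le k$,
\begin{equation}\label{eq:tele}
\dist(\cF^kX_{t+i},\cF^{k+i}X_t)\le\frac{2C\lambda^k}{1-\lambda},\qquad
\big|[X_{t+i}]_\nu-[\cF^iX_t]_\nu\big|\le\frac\eps4 .
\end{equation}

\medskip\noindent\textbf{Step 2: Renewal.}
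Call $t$ \emph{good} if $\dist(\cF^kX_t,Y_k^{\mu+t})\le\rho$. Since $\cF^{k+t}X_0=Y^\mu_{k+t}$, all $t\le k$ are good, by Proposition~\ref{prop:stab}(a), \eqref{eq:k} and \eqref{eq:tele}.

If $t$ is good, Proposition~\ref{prop:stab}(b) applied to $\cF^kX_t$ gives
\[
\dist(\cF^{2k}X_t,Y_k^{\mu+t+k})\le C\lambda^k .
\]
By \eqref{eq:k} and \eqref{eq:tele}, $t+k$ is then good. Hence every $t\le e^{cn}$ is good.

\medskip\noindent\textbf{Step 3: Overlaps.}
For $t\le k$, \eqref{eq:tele} shows that the overlap is within $\eps/4$ of $[Y_t^\mu]_{\mu+t}$, and so within $\eps/2$ of $m_t$. For later times, put $\nu=\mu+t+k$. Consecutive members of the list
\[
\la\xi^\nu,x(t+k)\ra,\qquad[\cF^kX_t]_\nu,\qquad[Y_k^{\mu+t}]_\nu,\qquad m_k,\qquad m_{t+k}
\]
differ by at most $\eps/4$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Item 1 follows from Lemma~\ref{lem:rec} and Theorem~\ref{thm:adv} with an inactive adversary. For item 2, Lemma~\ref{lem:rec} gives $m_t\to0$. The bound for $t\le k$ in Step 3 above uses only Proposition~\ref{prop:forget} and the first assertion of Proposition~\ref{prop:stab}. Neither requires (S), so the bound holds for every fixed $k$. Item 3 is \eqref{eq:const}. \qed

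\end{document}
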